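# A SHORT PROOF OF STRONG CONVERGENCE FOR AN INERTIAL HALPERN FORWARD-BACKWARD METHOD FOR SPLIT MINIMIZATION AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the strong convergence theorem of Abass, Aremu, Oyewole, Mebawondu and Narain for a self-adaptive inertial forward-backward method in Hilbert spaces. As in their work, the problem has a solution and the iteration is well defined. The anchoring weights vanish and are not summable, the inertial displacements are of smaller order than these weights, and the proximal parameters and linesearch stepsizes are bounded away from zero. The proof needs no preliminary boundedness theorem and no lemma on real sequences, and it identifies the limit as the projection of the anchor onto the solution set. We also remove the lower bound on the linesearch stepsizes when the gradient is uniformly continuous on bounded sets of points visited by the method. An example shows that the lower bound on the other proximal parameters cannot simply be omitted.

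**MSC.** 47H09, 47J25, 65K05, 90C25.

**Keywords.** Halpern iteration, forward-backward splitting, split minimization, nonexpansive mapping, inertial method, linesearch.

## 1. INTRODUCTION

Let $H_1,H_2$ be real Hilbert spaces, $A:H_1\to H_2$ a bounded linear operator and $S:H_2\to H_2$ a nonexpansive mapping. Given proper, lower semicontinuous convex functions $f,g$ on $H_1$ and $h_1,\dots,h_m$ on $H_2$, we seek a point of

$$\Gamma=\Big\{z\in\operatorname{argmin}(f+g):\ Az\in\operatorname{Fix}(S)\cap\bigcap_{j=1}^m\operatorname{argmin}h_j\Big\}.\tag{1}$$

In 2023, Abass *et al.* [1] proposed for this problem an iteration of Halpern's form [7],

$$x_{n+1}=\beta_nu+(1-\beta_n)w_n .$$

The point $w_n$ is obtained by three operations. The first is an inertial step in the manner of Alvarez and Attouch [2]. The second is a split step whose length does not involve $\|A\|$, an idea of López *et al.* [8]. The third is a forward-backward step with the linesearch of Bello Cruz and Nghia [6].

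The main result of [1], Theorem 15, asserts strong convergence to a point of $\Gamma$. The argument there proves boundedness first. It then derives a recursion for squared distances and applies a subsequence lemma of the type due to Saejung and Yotkaew [11]. It also uses a lemma on fixed points of products of resolvents, and it applies the demiclosedness principle to a mapping that varies with $n$, which needs further justification.

General results offer other routes. Aoyama, Kimura and Kohsaka [3] proved convergence of Halpern's iteration for strongly relatively nonexpansive sequences of mappings under a condition on weak cluster points. To use their theorem here, one must verify these properties and absorb the inertial term. Its proof, in turn, rests on boundedness and on scalar lemmas of the kind introduced by Xu [14] and Maingé [9]. Maingé's case distinction can be avoided by keeping the negative terms inside the error term of Xu's lemma (cf. Wang and Xu [13]), but boundedness and Xu's lemma are then still needed. The recent finite-dimensional analysis of Barros *et al.* [4] also uses auxiliary scalar lemmas.

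We replace this machinery by one observation. With $p=P_\Gamma u$ and any $\eta>0$, all sufficiently large $n$ satisfy

$$\|x_{n+1}-p\|\le\max\{3\eta,\ \|x_n-p\|-\eta\beta_n\}.\tag{2}$$

Convergence follows at once from $\sum\beta_n=\infty$. The contributions are as follows.

- We prove the theorem of [1] under its hypotheses, including its lower bound on the stepsizes (Theorem 6). At the indices where (2) fails, a single inner product gives both boundedness and the inequality that leads to a contradiction.
- We keep the values of the $h_j$ in the basic estimate. Weak lower semicontinuity then handles the varying proximal parameters, so no result on products of resolvents is needed.
- We allow the linesearch stepsizes to approach zero, provided that the parameters used for the $h_j$ stay away from zero and $\nabla f$ is uniformly continuous on suitable bounded sets (Theorem 7).

Several ingredients are not new. The alternative "close or descending" in (2) is a familiar pattern in the theory of subgradient methods [12]. Estimate (11) below is that of [6, Proposition 4.1], and the use of the last rejected stepsize in Theorem 7 follows [6, Theorem 4.2]. We prove both here.

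## 2. PRELIMINARIES

The symbols $\to$ and $\rightharpoonup$ stand for norm and weak convergence. We use only the following textbook facts about a real Hilbert space; see [5].

Bounded sequences have weakly convergent subsequences, and weakly convergent sequences are bounded. For all $x,v,q$,

$$2\langle x-v,v-q\rangle=\|x-q\|^2-\|v-q\|^2-\|x-v\|^2.\tag{3}$$

A proper, lower semicontinuous convex function $h$ is weakly lower semicontinuous. Its subdifferential $\partial h$ is monotone and contains the gradient wherever the gradient exists. For $\rho>0$, the point $v=\operatorname{prox}_{\rho h}x$ is characterized by

$$(x-v)/\rho\in\partial h(v).\tag{4}$$

By (3) and (4), every $q\in\operatorname{dom}h$ satisfies

$$\|x-v\|^2+2\rho\big(h(v)-h(q)\big)\le\|x-q\|^2-\|v-q\|^2.\tag{5}$$

The set $\operatorname{argmin}h$ and the fixed point set of a nonexpansive mapping are closed and convex. Hence so is $\Gamma$. If $\Gamma\ne\emptyset$, the metric projection $p=P_\Gamma u$ satisfies

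$$\langle u-p,z-p\rangle\le0\qquad(z\in\Gamma).\tag{6}$$

We include the classical demiclosedness principle, with Opial's argument [10].

**Lemma 1.** *If $S$ is nonexpansive, $v_n\rightharpoonup v$ and $v_n-Sv_n\to0$, then $Sv=v$.*

*Proof.* Since $\|v_n-Sv\|\le\|v_n-Sv_n\|+\|v_n-v\|$ and $\{v_n\}$ is bounded,

$$\|v-Sv\|^2=\|v_n-Sv\|^2-\|v_n-v\|^2-2\langle v_n-v,v-Sv\rangle\le o(1).\qquad\square$$

## 3. MAIN RESULTS

The following assumptions are in force in this section.

**(A1)** The functions $f,g:H_1\to\mathbb R\cup\{+\infty\}$ are proper, lower semicontinuous and convex, and $\operatorname{dom}g\subseteq\operatorname{dom}f$. The function $f$ is Fréchet differentiable on an open set containing $\operatorname{dom}g$. We write $F=f+g$.

**(A2)** The operator $A\neq0$ is bounded and linear, $S$ is nonexpansive, each $h_j:H_2\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and convex, and $\Gamma\neq\emptyset$.

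**(A3)** The parameters satisfy $\beta_n\in(0,1)$, $\beta_n\to0$, $\sum\beta_n=\infty$, $0<\epsilon_n=o(\beta_n)$ and $\rho_n\ge\rho>0$.

**Algorithm 2.** *Initialization:* Fix $\sigma>0$, $\mu\in(0,1)$, $\delta\in(0,\frac12)$ and $u,x_0,x_1\in H_1$. For $n\ge1$ perform the following steps.

*Step 1.* Choose $\theta_n\ge0$ with $\theta_n\|x_n-x_{n-1}\|\le\epsilon_n$, and put $u_n=x_n+\theta_n(x_n-x_{n-1})$.

*Step 2.* Put

$$v_n^0=Au_n,\qquad v_n^j=\operatorname{prox}_{\rho_nh_j}v_n^{j-1}\quad(1\le j\le m),\qquad r_n=v_n^0-Sv_n^m.$$

If $r_n=0$, let $y_n=u_n$. Otherwise let

$$y_n=u_n-\gamma_nA^*r_n,\qquad\gamma_n=\frac{\|r_n\|^2}{2\|A^*r_n\|^2}.$$

*Step 3.* Put $w_n=\operatorname{prox}_{\lambda_ng}(y_n-\lambda_n\nabla f(y_n))$, where $\lambda_n$ is the first of $\sigma,\sigma\mu,\sigma\mu^2,\dots$ for which

$$\lambda_n\|\nabla f(w_n)-\nabla f(y_n)\|\le\delta\|w_n-y_n\|.\tag{7}$$

*Step 4.* Put $x_{n+1}=\beta_nu+(1-\beta_n)w_n$.

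**Remark 3.** Algorithm 11 of [1] uses the same symbol $\lambda_n$ in Steps 2 and 3, and its initialization requires $\lambda_n\ge\lambda>0$. It is therefore the case $\rho_n=\lambda_n\geq\lambda$ of Algorithm 2. Our proofs do not depend on how $\rho_n$ is selected. The weights are called both $\alpha_n$ and $\beta_n$ in [1, Remark 12].

As in [1], speaking of a sequence generated by the algorithm presupposes that Step 3 can be carried out: $\nabla f(y_n)$ exists and the search stops. Under the hypotheses of [1], this is automatic when $y_n\in\operatorname{dom}g$ [6, Lemma 3.1].

From now on, let

$$p=P_\Gamma u,\qquad q=Ap,\qquad\kappa=\frac1{2\|A\|^2},$$

and define

$$D_n=\|u_n-p\|^2-\|w_n-p\|^2,\qquad E_n=\sum_{j=1}^m\Big[\|v_n^j-v_n^{j-1}\|^2+2\rho_n\big(h_j(v_n^j)-h_j(q)\big)\Big].$$

Every term of $E_n$ is nonnegative, because $q$ minimizes each $h_j$.

**Lemma 4.** *Step 2 is well defined, $\|r_n\|\le2\|A\|\,\|y_n-u_n\|$, and*

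$$D_n\ge\|y_n-u_n\|^2+\kappa E_n+(1-2\delta)\|w_n-y_n\|^2+2\lambda_n\big(F(w_n)-F(p)\big).\tag{8}$$

*In particular, $\|w_n-p\|\le\|u_n-p\|$.*

*Proof.* Since $Sq=q$, summing (5) over $j$ gives

$$\|v_n^0-q-r_n\|^2=\|Sv_n^m-q\|^2\le\|v_n^m-q\|^2\le\|v_n^0-q\|^2-E_n.$$

Expanding the left side, we get

$$\|r_n\|^2+E_n\le2\langle A^*r_n,u_n-p\rangle.\tag{9}$$

Suppose $r_n\ne0$. Then $A^*r_n\ne0$ by (9). The definition of $\gamma_n$ gives $\gamma_n\ge\kappa$ and $\gamma_n\|r_n\|^2=2\|y_n-u_n\|^2$, hence the bound on $\|r_n\|$. Moreover, by (9),

$$\|u_n-p\|^2-\|y_n-p\|^2=2\gamma_n\langle A^*r_n,u_n-p\rangle-\|y_n-u_n\|^2\ge\|y_n-u_n\|^2+\kappa E_n.\tag{10}$$

If $r_n=0$, then $E_n=0$ by (9) and $y_n=u_n$, so the inequality between the two ends of (10) still holds.

For Step 3, (4) and the convexity of $f$ give

$$\begin{aligned}
g(w_n)-g(p)&\le\big\langle(y_n-w_n)/\lambda_n-\nabla f(y_n),\,w_n-p\big\rangle,\\
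f(w_n)-f(y_n)&\le\langle\nabla f(w_n),w_n-y_n\rangle,\\
f(y_n)-f(p)&\le\langle\nabla f(y_n),y_n-p\rangle.
\end{aligned}$$

On adding these, the gradient terms combine to $\langle\nabla f(w_n)-\nabla f(y_n),w_n-y_n\rangle$. By (7), this is at most $\delta\|w_n-y_n\|^2/\lambda_n$. Multiplying by $2\lambda_n$ and using (3), we obtain

$$\|y_n-p\|^2-\|w_n-p\|^2\ge(1-2\delta)\|w_n-y_n\|^2+2\lambda_n\big(F(w_n)-F(p)\big).\tag{11}$$

The sum of (10) and (11) is (8). All terms on its right side are nonnegative. $\square$

**Lemma 5.** *Suppose $\inf_n\lambda_n>0$. If $D_n\to0$ and $w_n\rightharpoonup z$ along an infinite set $N$ of indices, then $z\in\Gamma$.*

*Proof.* All limits are taken along $N$. Each term on the right of (8) tends to zero. Hence $y_n\rightharpoonup z$, $u_n\rightharpoonup z$ and $r_n\to0$.

Since $E_n\to0$ and $\rho_n\ge\rho$, we have $v_n^j\rightharpoonup Az$ and $h_j(v_n^j)\to h_j(q)$ for each $j\geq1$. By weak lower semicontinuity, $Az$ minimizes $h_j$. Also,

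$$v_n^m-Sv_n^m=(v_n^m-v_n^0)+r_n\to0,$$

so $SAz=Az$ by Lemma 1.

Finally, $\inf_n\lambda_n>0$ gives $F(w_n)\to F(p)$, so $z$ minimizes $F$. $\square$

The next statement contains [1, Theorem 15].

**Theorem 6.** *Assume (A1)–(A3). Let $\{x_n\}$ be generated by Algorithm 2, with $\lambda_n\ge\lambda>0$ for all $n$. Then $x_n\to P_\Gamma u$.*

*Proof.* Write $d_n=\|x_n-p\|$ and fix $\eta>0$. It suffices to show that

$$d_{n+1}\le\max\{3\eta,\ d_n-\eta\beta_n\}\quad\text{for all large }n.\tag{12}$$

Indeed, since $\sum\beta_n=\infty$, (12) forces $d_n$ to enter $[0,3\eta]$ at some large index and then keeps it there.

Suppose that (12) fails on an infinite set $N$. We may assume $\epsilon_n\le\eta\beta_n$ on $N$. For $n\in N$ we then have $d_{n+1}>3\eta$ and, by Lemma 4,

$$\|w_n-p\|\le\|u_n-p\|\le d_n+\epsilon_n\le d_{n+1}+2\eta\beta_n.\tag{13}$$

Take the inner product of $x_{n+1}-p=\beta_n(u-p)+(1-\beta_n)(w_n-p)$ with the unit vector $e_n=(x_{n+1}-p)/d_{n+1}$. By (13),

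$$d_{n+1}\le\beta_n\langle u-p,e_n\rangle+(1-\beta_n)d_{n+1}+2\eta\beta_n.$$

Rearranging and dividing by $\beta_n$ gives

$$3\eta<d_{n+1}\le\langle u-p,e_n\rangle+2\eta\qquad(n\in N).\tag{14}$$

By (14), $d_{n+1}\le\|u-p\|+2\eta$ on $N$. So $u_n$ and $w_n$ are bounded on $N$ by (13), and $x_{n+1}-w_n=\beta_n(u-w_n)\to0$ along $N$. By (13) again,

$$0\le\|u_n-p\|-\|w_n-p\|\le\|x_{n+1}-w_n\|+2\eta\beta_n\to0,$$

whence $D_n\to0$ along $N$.

Shrink $N$ so that $w_n\rightharpoonup z$. Then $x_{n+1}\rightharpoonup z$, and $z\in\Gamma$ by Lemma 5. But (14) gives

$$\langle u-p,x_{n+1}-p\rangle=d_{n+1}\langle u-p,e_n\rangle>3\eta^2\qquad(n\in N).$$

Hence $\langle u-p,z-p\rangle\ge3\eta^2$, contradicting (6). $\square$

The paper [1] also assumes that $\nabla f$ is bounded and uniformly continuous on bounded subsets of $\operatorname{dom}g$. Theorem 6 needs neither property. Uniform continuity can instead be used to remove the lower bound on $\lambda_n$.

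**Theorem 7.** *Assume (A1)–(A3), and let $\{x_n\}$ be generated by Algorithm 2. If $\nabla f$ is uniformly continuous on bounded subsets of $\operatorname{dom}g\cup\{y_n:n\ge1\}$, then $x_n\to P_\Gamma u$.*

When every $y_n$ lies in $\operatorname{dom}g$, this is exactly the uniform continuity hypothesis of [1]. The proof in [1] takes $y_n\in\operatorname{dom}g$ for granted, just before its formula (24).

*Proof.* The lower bound on $\lambda_n$ was used only in the last sentence of the proof of Lemma 5. In the setting of that lemma, we must therefore show that $F(z)\le F(p)$. If $\lambda_n=\sigma$ for infinitely many $n\in N$, that sentence applies along those indices.

Otherwise, for large $n\in N$, the trial stepsize $\hat\lambda_n=\lambda_n/\mu$ was rejected. Put

$$\hat w_n=\operatorname{prox}_{\hat\lambda_ng}\big(y_n-\hat\lambda_n\nabla f(y_n)\big).$$

Apply (4) at $w_n$ and at $\hat w_n$. The monotonicity of $\partial g$ gives

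$$0\le\big\langle\mu^{-1}(y_n-w_n)-(y_n-\hat w_n),\,w_n-\hat w_n\big\rangle=(\mu^{-1}-1)\langle y_n-w_n,w_n-\hat w_n\rangle-\|w_n-\hat w_n\|^2.$$

Thus $\|w_n-\hat w_n\|\le(\mu^{-1}-1)\|y_n-w_n\|\to0$. Consequently $\hat w_n\rightharpoonup z$ and $\hat w_n-y_n\to0$. By uniform continuity, $G_n:=\nabla f(\hat w_n)-\nabla f(y_n)\to0$.

Rejection means that $\|y_n-\hat w_n\|/\hat\lambda_n<\|G_n\|/\delta$. Hence

$$\xi_n:=(y_n-\hat w_n)/\hat\lambda_n+G_n\to0.$$

By (4), $\xi_n\in\partial F(\hat w_n)$, so $F(\hat w_n)\le F(p)+\langle\xi_n,\hat w_n-p\rangle$. Weak lower semicontinuity yields $F(z)\le F(p)$. $\square$

## 4. NUMERICAL EXAMPLE

The following example, which can be checked by hand, shows the different roles of $\lambda_n$ and $\rho_n$.

**Example 8.** Let $H_1=H_2=\mathbb R^2$, $A=S=I$, $g=0$, $m=1$ and

$$f(a,b)=\tfrac23|a|^{3/2},\qquad h_1(a,b)=|b|.$$

Then $\Gamma=\{0\}$ and $\nabla f$ is uniformly continuous. Take $\sigma=1$, $\mu=\frac12$, $\delta=\frac14$, $\theta_n=0$, $u=(0,1)$ and $x_0=x_1=(\frac1{16},1)$, with any $\beta_n$ as in (A3). Write $x_n=(a_n,b_n)$.

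Step 2 leaves the first coordinate unchanged and moves the second by at most $\rho_n/2$. Step 3 changes only the first coordinate. For $0<a_n\le\frac1{16}$, a trial stepsize passes (7) exactly when it is at most $\frac7{16}\sqrt{a_n}$. By induction,

$$\tfrac7{32}\sqrt{a_n}<\lambda_n\le\tfrac7{16}\sqrt{a_n},\qquad0<a_{n+1}\le\tfrac{25}{32}a_n.$$

Since $\sqrt{25/32}<\frac89$, we get $\sum\lambda_n\le\frac7{16}\cdot\frac14\cdot9<1$, whatever the choice of $\rho_n$.

*Case I: $\rho_n=1$.* Theorem 7 gives $x_n\to0$, although $\lambda_n\to0$.

*Case II: $\rho_n=\lambda_n$.* Now $|b_{n+1}-1|\le|b_n-1|+\lambda_n/2$, so $b_n\ge\frac12$ for all $n$, and $\{x_n\}$ stays away from $\Gamma$. Thus the requirement $\rho_n\ge\rho>0$ cannot be omitted from (A3), nor can $\lambda_n\ge\lambda>0$ be omitted from the algorithm of [1].

## REFERENCES

[1] H.A. Abass, K.O. Aremu, O.K. Oyewole, A.A. Mebawondu and O.K. Narain, *Forward-backward splitting algorithm with self-adaptive method for finite family of split minimization and fixed point problems in Hilbert spaces*, J. Numer. Anal. Approx. Theory, **52** (2023) no. 2, pp. 109–127.

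[2] F. Alvarez and H. Attouch, *An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping*, Set-Valued Anal., **9** (2001), pp. 3–11.

[3] K. Aoyama, Y. Kimura and F. Kohsaka, *Strong convergence theorems for strongly relatively nonexpansive sequences and applications*, J. Nonlinear Anal. Optim., **3** (2012), pp. 67–77.

[4] P. Barros, V. Guigues, R. Behling and L.-R. Santos, *New operator designs for Halpern iterations with explicit rates under Hölder error bounds*, arXiv:2601.14451, 2026.

[5] H.H. Bauschke and P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, New York, 2011.

[6] J.Y. Bello Cruz and T.T.A. Nghia, *On the convergence of the forward-backward splitting method with linesearches*, Optim. Methods Softw., **31** (2016) no. 6, pp. 1209–1238. Statement numbers refer to arXiv:1501.02501.

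[7] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc., **73** (1967), pp. 957–961.

[8] G. López, V. Martín-Márquez, F. Wang and H.-K. Xu, *Solving the split feasibility problem without prior knowledge of matrix norms*, Inverse Problems, **28** (2012), art. 085004.

[9] P.-E. Maingé, *Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization*, Set-Valued Anal., **16** (2008), pp. 899–912.

[10] Z. Opial, *Weak convergence of the sequence of successive approximations for nonexpansive mappings*, Bull. Amer. Math. Soc., **73** (1967), pp. 591–597.

[11] S. Saejung and P. Yotkaew, *Approximation of zeros of inverse strongly monotone operators in Banach spaces*, Nonlinear Anal., **75** (2012), pp. 742–750.

[12] N.Z. Shor, *Minimization Methods for Non-Differentiable Functions*, Springer, Berlin, 1985.

[13] F. Wang and H.-K. Xu, *Weak and strong convergence of two algorithms for the split fixed point problem*, Numer. Math. Theor. Meth. Appl., **11** (2018) no. 4, pp. 770–781.

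[14] H.-K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc., **66** (2002), pp. 240–256.
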